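# Grades of Credibility, Structural Filters and Belief Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bonanno's filtered belief revision an item of information is accepted, allowed or rejected. We ask whether there is a fourth response. We consider rules that compute new beliefs from an AGM revision function and a grading of formulas by credibility, on any scale and relative to any background theory, and we determine all such rules that commute with uniform substitution. Suppose that a rule is also conservative: it respects the initial beliefs when they are compatible with the information, and it does not systematically erase the agent's opinions. Under the basic AGM postulates, alone or with either one of the two supplementary postulates, the rule must then be filtered revision. With both supplementary postulates there are exactly seven responses to belief-contravening information, among them severe and systematic withdrawal. An intermediate system gives exactly five. These results follow from a classification on finite choice structures, where we also treat sphere-based credibility and, under the basic postulates, several simultaneous items of information.

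## 1 Introduction

In [3] Bonanno extended the correspondence of [2] between choice structures and the AGM theory [1] to an agent who does not believe everything she is told. She has initial beliefs $K$ and a basic AGM revision function $B^*$, and she responds to information $\phi$ by adopting the beliefs

$$
B^\circ(\phi)=
\begin{cases}
K & \text{if } \phi \text{ is rejected,}\\
B^*(\phi) & \text{if } \phi \text{ is credible,}\\
K\cap B^*(\phi) & \text{if } \phi \text{ is allowable.}
\end{cases}
\tag{1}
$$

This is *filtered belief revision*. Proposed independently by Garapa [8], it adds a third case to credibility-limited revision [13]. Its semantics in terms of plausibility is developed in [4, 9].

Once a third case has been added, it is natural to ask why the list should end there. Consider a physician who ranks six diagnoses by plausibility:

$$
\text{flu}\ \succ\ \text{strep}\ \succ\ \text{mononucleosis}\sim\text{malaria}\ \succ\ \text{lupus}\sim\text{dengue}.
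\tag{2}
$$

She believes that her patient has flu, and is then told that the disease is tropical (malaria or dengue). According to (1) she will consider possible flu alone, malaria alone, or both. But the report might instead shake her confidence in flu, so that she reopens strep while still dismissing malaria. With a finer scale of credibility one might expect an unlimited supply of such responses.

Some responses, however, depend on how the problem is described. Take the rule "when in doubt, admit the next most plausible diagnoses". In (2) it admits strep and excludes malaria. In a vocabulary with a single word for flu and strep, the same rule admits malaria. The responses in (1) do not have this defect. Syntactically, they are *structural*, that is, they commute with uniform substitution of formulas for atoms. Semantically, they commute with the merging of states.

In this paper we find all structural rules whose data are a revision function and a grading of formulas by credibility. The scale of grades is arbitrary, and the rule may consult the revision by, and the grade of, every formula. For conservative rules (Definition 3) the number of responses to belief-contravening information depends only on the postulates imposed on $B^*$:

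| Postulates added to the basic ones | none | AGM8c | AGM8d | AGM8 |
|---|---|---|---|---|
| without AGM7 | 3 | 3 | 3 | 3 |
| with AGM7 | 3 | 5 | 7 | 7 |

Here AGM8c and AGM8d are standard weakenings of AGM8. Wherever the entry is 3, the responses are those in (1). Thus the list in [3] is complete for the basic postulates, which are the ones used there, and incomplete for the full AGM theory.

Symmetry arguments for rules of belief change are familiar from probability [19], and have been applied to iterated revision in [10, 6]. Invariance under translations of the language is studied in [15], and invariance under bijections of worlds in [12]. These two papers test particular operators for invariance. Responses other than (1) appear in selective revision [7] and in the versatile operators of [11], where filtered revision is singled out by an all-or-nothing postulate on the retention of the initial worlds. Those constructions give the agent further data, such as a transformation of the input or a second selection function. Similarly, [5] obtains AGM contraction, systematic withdrawal [16] and severe withdrawal [18] from an additional ordering. Our question is what can be done without such data, and we know of no earlier classification.

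Section 2 states the syntactic results and Section 3 the semantic results on which they rest. The proofs are in the Appendix.

## 2 The syntactic approach

Let $\Phi$ be the set of propositional formulas over the atoms $p_1,p_2,\dots$, and let $\top$ be a tautology and $\bot$ a contradiction. A *background* is a consistent and deductively closed set $T\subseteq\Phi$, which the agent does not question. Given $T$, we write $[X]$ for the deductive closure of $X\cup T$. A formula $\phi$ is *contingent* if neither $\phi$ nor $\neg\phi$ is in $T$. In [3] the background is the set of tautologies.

Let $K=[K]$ be consistent. A *basic AGM function* based on $K$ is a function $B^*:\Phi\to2^\Phi$ that satisfies the first six of the following postulates, for all $\phi,\psi$:

- (AGM1) $B^*(\phi)=[B^*(\phi)]$.
- (AGM2) $\phi\in B^*(\phi)$.
- (AGM3) $B^*(\phi)\subseteq[K\cup\{\phi\}]$.
- (AGM4) If $\neg\phi\notin K$ then $[K\cup\{\phi\}]\subseteq B^*(\phi)$.
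- (AGM5) $B^*(\phi)=\Phi$ if and only if $\neg\phi\in T$.
- (AGM6) If $(\phi\leftrightarrow\psi)\in T$ then $B^*(\phi)=B^*(\psi)$.
- (AGM7) $B^*(\phi\wedge\psi)\subseteq[B^*(\phi)\cup\{\psi\}]$.
- (AGM8) If $\neg\psi\notin B^*(\phi)$ then $[B^*(\phi)\cup\{\psi\}]\subseteq B^*(\phi\wedge\psi)$.
- (AGM8d) $B^*(\phi\vee\psi)\subseteq B^*(\phi)\cup B^*(\psi)$.
- (AGM8c) If $\psi\in B^*(\phi)$ then $B^*(\phi)\subseteq B^*(\phi\wedge\psi)$.

AGM7 and AGM8 are the supplementary postulates. AGM8d and AGM8c correspond to disjunctive rationality and cautious monotony (see [17]). A *system* $\Gamma$ consists of AGM1–AGM6, possibly AGM7, and at most one of AGM8, AGM8d and AGM8c. There are eight systems.

Fix a non-empty preordered set $G$ of *grades*. A *grading* is a function $g:\Phi\to G$ such that $g(\phi)=g(\psi)$ if $(\phi\leftrightarrow\psi)\in T$, and $g(\phi)\le g(\psi)$ if $(\phi\to\psi)\in T$. The second condition is vacuous when $\le$ is the universal relation. In this way the credibility partitions of [3] are included, with three grades.

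A *$\Gamma$-state* is a tuple $e=(T,K,B^*,g)$ in which $B^*$ satisfies $\Gamma$. For a uniform substitution $\sigma$, the *pull-back* $e^\sigma$ has components

$$
\sigma^{-1}(T),\qquad \sigma^{-1}(K),\qquad \phi\mapsto\sigma^{-1}\big(B^*(\sigma\phi)\big),\qquad \phi\mapsto g(\sigma\phi).
$$

It describes the same agent in a vocabulary where each atom $p$ means $\sigma p$. It is again a $\Gamma$-state: by the deduction theorem, each instance of a postulate for $e^\sigma$ follows from the substituted instance for $e$.

**Definition 1.** A *filter* for $\Gamma$ assigns to every $\Gamma$-state $e$ and formula $\phi$ a consistent set $B^\circ_e(\phi)=[B^\circ_e(\phi)]$, with $B^\circ_e(\phi)=K$ if $\phi$ is not contingent. It is *structural* if, for all $e$, $\phi$ and $\sigma$,

$$
B^\circ_{e^\sigma}(\phi)=\sigma^{-1}\big(B^\circ_e(\sigma\phi)\big).
$$

The term is borrowed from the theory of consequence operations [14]. Note that a filter is a general rule, defined for all states and all backgrounds.

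**Definition 2.** Let $\phi$ be contingent in $e$. The *situation* of $(e,\phi)$ consists of

1. the initial attitude to $\phi$, which is *believed* if $\phi\in K$, *disbelieved* if $\neg\phi\in K$, and *open* otherwise, and
2. the four grades $g(\bot),g(\phi),g(\neg\phi),g(\top)$.

For a contingent formula $\delta$ put

$$
H_0(\delta)=\Phi,\qquad H_1(\delta)=B^*(\delta),\qquad H_4(\delta)=[\{\delta\}],
$$

and, if $\delta$ is believed,

$$
H_2(\delta)=\{\psi:\delta\notin B^*(\neg\delta\vee\neg\psi)\},\qquad
H_3(\delta)=\{\psi:\neg\delta\in B^*(\neg\delta\vee\neg\psi)\}.
$$

To interpret the last two sets, suppose that the agent accepts that $\delta$ and $\psi$ are not both true. Then $\psi\in H_2(\delta)$ if she stops believing $\delta$, and $\psi\in H_3(\delta)$ if she concludes that $\delta$ is false. Finally, let

$$
I_\Gamma=
\begin{cases}
\{0,1,2,3,4\} & \text{if } \Gamma \text{ contains AGM7 and one of AGM8, AGM8d,}\\
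\{0,1,3,4\} & \text{if } \Gamma \text{ contains AGM7 and AGM8c,}\\
\{0,1,4\} & \text{for the other five systems.}
\end{cases}
$$

**Proposition 1.** *Let $B^\circ$ assign a set of formulas to every $\Gamma$-state and formula, with value $K$ at non-contingent formulas. The following are equivalent:*

*(A) $B^\circ$ is a structural filter for $\Gamma$;*

*(B) for every situation there is a pair $(i,j)\neq(0,0)$ such that, for all $(e,\phi)$ in that situation,*

$$
B^\circ_e(\phi)=H_i(\phi)\cap H_j(\neg\phi).
\tag{3}
$$

*The index attached to each of $\phi$ and $\neg\phi$ lies in $I_\Gamma$ if that formula is believed, and in $\{0,1,4\}$ otherwise.*

Some of these rules are unreasonable. For example, $(i,j)=(4,4)$ discards everything except the background. Two weak conditions remove such rules.

**Definition 3.** A filter is *conservative* if:

- (C1) whenever $\neg\phi\notin K$, we have $K\subseteq B^\circ_e(\phi)\subseteq[K\cup\{\phi\}]$;
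- (C2) there is no situation in which $[B^\circ_e(\phi)\cup\{\phi\}]=[\{\phi\}]$ for all $(e,\phi)$, and none in which $[B^\circ_e(\phi)\cup\{\neg\phi\}]=[\{\neg\phi\}]$ for all $(e,\phi)$.

(C1) says that information compatible with the initial beliefs destroys none of them, and adds nothing beyond what follows from it and them.

(C2) says that the agent is not *invariably* left, on the hypothesis $\phi$ or on the hypothesis $\neg\phi$, with no opinion other than that hypothesis.

Consider the following responses to a disbelieved $\phi$. The last column lists the diagnoses that remain possible in example (2).

| | $B^\circ_e(\phi)$ | Remaining diagnoses |
|---|---|---|
| 1 | $B^*(\phi)$ | malaria |
| 2 | $K\cap B^*(\phi)$ | flu, malaria |
| 3 | $K$ | flu |
| 4 | $H_3(\neg\phi)\cap B^*(\phi)$ | flu, strep, mononucleosis, malaria |
| 5 | $H_3(\neg\phi)$ | flu, strep, mononucleosis |
| 6 | $H_2(\neg\phi)\cap B^*(\phi)$ | flu, strep, malaria |
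| 7 | $H_2(\neg\phi)$ | flu, strep |

**Proposition 2.** *For a filter $B^\circ$ for $\Gamma$, the following are equivalent:*

*(A) $B^\circ$ is structural and conservative;*

*(B) in each situation $B^\circ$ applies one fixed response. If $\phi$ is not disbelieved, this is $K$ or $[K\cup\{\phi\}]$. If $\phi$ is disbelieved, it is one of responses 1–3, or one of 4–5 provided that $3\in I_\Gamma$, or one of 6–7 provided that $2\in I_\Gamma$.*

*In particular, if $\Gamma$ consists of the basic postulates and at most one of AGM7 and AGM8, then (A) holds if and only if the situations can be divided into credible, allowable and rejected ones so that (1) holds for all contingent $\phi$.*

In the last case, let the background consist of the tautologies, and count tautologies as credible and contradictions as rejected. Since equivalent formulas have the same situation, we obtain a credibility partition, and $B^\circ_e$ is a filtered belief revision function in the sense of [3]. Additional grades can influence which of the three responses is made, but they cannot produce another one.

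Under all eight AGM postulates, response 4 is the severe withdrawal of $\neg\phi$ [18] and response 6 is its systematic withdrawal [16]. Hence AGM contraction, systematic withdrawal and severe withdrawal are the only structural and conservative ways of giving up $\neg\phi$ without accepting $\phi$. Responses 5 and 7 are of a kind not found in (1): the information remains disbelieved, yet it can cost the agent other beliefs.

## 3 Graded choice structures

We use finite choice structures in which every non-empty event is a possible item of information. The function $f$ below represents the underlying revision function $B^*$, before any filtering.

**Definition 4.** A *choice structure* $\langle\Omega,f\rangle$ consists of a finite non-empty set $\Omega$ and a function $f$ with $\varnothing\ne f(X)\subseteq X$ for all non-empty $X\subseteq\Omega$, such that, writing $\Omega_0=f(\Omega)$,

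$$
X\cap\Omega_0\neq\varnothing\quad\text{implies}\quad f(X)=X\cap\Omega_0.
\tag{V}
$$

It is *rational* if there is a total preorder $\succsim$ on $\Omega$ such that $f(X)$ is always the set of most plausible states in $X$. A *graded structure* $S=\langle\Omega,f,c\rangle$ has in addition a monotone function $c:2^\Omega\to G$.

Let $\pi:\Omega\to\Omega'$ be onto. The *coarsening* of $S$ along $\pi$ is the graded structure $S'$ with

$$
f'(X)=\pi\big(f(\pi^{-1}X)\big),\qquad c'(X)=c(\pi^{-1}X).
$$

The *tripling* of $\langle\Omega,f\rangle$ has the set of states $\Omega\times\{1,2,3\}$ and the choice function

$$
\hat f(X)=X\cap\rho^{-1}\big(f(\rho X)\big),
$$

where $\rho$ is the projection onto $\Omega$. Both constructions preserve (V). A class $\mathcal K$ of choice structures is *admissible* if it contains all rational structures and is closed under coarsening and tripling.

**Definition 5.** An *event filter* on $\mathcal K$ assigns a non-empty event $F_S(E)$ to every graded structure $S$ whose choice structure is in $\mathcal K$ and every event $E\ne\varnothing,\Omega$. It is *invariant* if, for every coarsening $S'$ of $S$ along $\pi$,

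$$
F_{S'}(E')=\pi\big(F_S(\pi^{-1}E')\big).
$$

A valuation on $S'$ and its inverse image on $S$ induce the same revision function and the same grading of formulas. Invariance says that they also induce the same filtered beliefs.

We call $E$ and its complement $\bar E$ the two *sides*. A side $D$ is *believed* if $\Omega_0\subseteq D$. The *situation* of $(S,E)$ records which side, if any, is believed, together with the grades of $\varnothing,E,\bar E,\Omega$. For disjoint non-empty events write

$$
X\rhd Z\ \text{ if } f(X\cup Z)\subseteq X,\qquad\quad X\unrhd Z\ \text{ if } f(X\cup Z)\cap X\ne\varnothing.
$$

For a side $D$ put $h_0(D)=\varnothing$, $h_1(D)=f(D)$ and $h_4(D)=D$. If $D$ is believed, also put

$$
h_2(D)=\{x\in D:\{x\}\rhd\bar D\},\qquad h_3(D)=\{x\in D:\{x\}\unrhd\bar D\}.
$$

By (V), these sets increase with the index. Whether $h_2$ and $h_3$ can be used depends on the following properties, required of all pairwise disjoint non-empty $X,Y,Z$:

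- (P2) $X\cup Y\rhd Z$ if and only if $X\rhd Z$ or $Y\rhd Z$.
- (P3) $X\cup Y\unrhd Z$ if and only if $X\unrhd Z$ or $Y\unrhd Z$.

Let $I(\mathcal K)$ consist of $0,1,4$, together with $2$ if every member of $\mathcal K$ satisfies (P2), and $3$ if every member satisfies (P3).

**Proposition 3.** *Let $F$ be an event filter on an admissible class $\mathcal K$. The following are equivalent:*

*(A) $F$ is invariant;*

*(B) for every situation there is a pair $(i,j)\ne(0,0)$ such that $F_S(E)=h_i(E)\cup h_j(\bar E)$ for all $(S,E)$ in that situation. The index of a side lies in $I(\mathcal K)$ if the side is believed, and in $\{0,1,4\}$ otherwise.*

So far credibility has been independent of plausibility. In [4, 9] the credibility of an item reflects its degree of implausibility. To cover this case, let $G$ be a finite chain. Call a graded structure *sphere-based* if it is rational, $x\succsim y$ implies $c(\{x\})\ge c(\{y\})$, and $c(X)=\max_{x\in X}c(\{x\})$, with $c(\varnothing)=\min G$. These structures are closed under coarsening, so Definition 5 applies to filters defined only on them. One new possibility appears, namely to admit all the states of a side that reach a given grade.

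**Proposition 4.** *Let $G$ be a finite chain and $F$ an event filter on the sphere-based structures. The following are equivalent:*

*(A) $F$ is invariant;*

*(B) for every situation and each side $D$, either there is a $k$ such that always $F_S(E)\cap D=h_k(D)$, or there is a grade $t$ such that always $F_S(E)\cap D=\{x\in D:c(\{x\})\ge t\}$.*

Finally, return to arbitrary monotone gradings and suppose that $n$ items $E_1,\dots,E_n$ arrive together. The *cells* are the non-empty fibres of the map $\Omega\to\{0,1\}^n$ that records which items are true. The *situation* is the coarsening of $S$ along this map onto its image. An *$n$-ary event filter* assigns a non-empty event to every graded structure and list of $n$ events, and invariance is defined as before.

**Proposition 5.** *For an $n$-ary event filter $F$ on the class of all choice structures, the following are equivalent:*

*(A) $F$ is invariant;*

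*(B) in each situation, $F_S(E_1,\dots,E_n)$ is a fixed union of sets of the forms $D$ and $D\cap f(U)$, where $D$ is a cell and $U\supseteq D$ is a union of cells.*

Thus, under the basic postulates, every invariant response is obtained by intersecting theories of two kinds: the consequences of a Boolean combination of the items, and the revision by one such combination expanded by another.

## Appendix: proofs

### A.1 Proof of Proposition 3

**(B) implies (A).** Coarsening does not change the situation. The sets $h_0,h_1,h_4$ commute with coarsening by definition. Let $D=\pi^{-1}D'$ be believed and let $y\in D'$. Then $y\in h_2(D')$ if and only if $\pi^{-1}(y)\rhd\bar D$. By (P2) and induction, this holds if and only if $\pi^{-1}(y)$ meets $h_2(D)$. Hence $h_2(D')=\pi(h_2(D))$. The same argument with (P3) applies to $h_3$.

**(A) implies (B).** The *level* of a state $x$ on side $D$ is the least $k$ such that $h_k(D)$ is defined and contains $x$. The possible levels are $1,2,3,4$ on a believed side and $1,4$ on any other side. Say that $x$ is *selected* if $x\in F_S(E)$.

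*Step 1. Whether $x$ is selected depends only on the situation, the side of $x$ and its level.*

Grade the tripling of $S$ by $\hat c(X)=c(m(X))$, where

$$
m(X)=\{\omega\in\Omega:\text{at least two copies of }\omega\text{ are in }X\}.
$$

This grading is monotone, and the resulting structure $\hat S$ has $S$ as its coarsening along $\rho$. By invariance, $x$ is selected if and only if some copy $\hat x$ of it is selected in $\hat S$.

For such a copy, coarsen $\hat S$ to a structure with the three states

$$
u=\{\hat x\},\qquad v=\rho^{-1}D\setminus\{\hat x\},\qquad w=\rho^{-1}\bar D.
$$

Then $\hat x$ is selected if and only if $u$ is. It suffices to show that this three-state structure is determined by the situation, side and level.

Every state of $D$ has at least two copies in $v$. Hence adding $u$ to an event does not change its grade, and the events $\varnothing,\{v\},\{w\},\{v,w\}$ have the grades of $\varnothing,D,\bar D,\Omega$. The choices are as follows.

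- The choice from $\{u,v,w\}$ contains $v$ if and only if $D$ meets $\Omega_0$, and $w$ if and only if $\bar D$ does. It contains $u$ if and only if $x\in\Omega_0$. By (V), this means that $D$ meets $\Omega_0$ and $x$ has level 1.
- The choice from $\{v,w\}$ is therefore fixed by (V).
- The choice from $\{u,v\}$ contains $v$, and contains $u$ if and only if $x$ has level 1.
- The choice from $\{u,w\}$ is fixed by (V), unless $D$ is believed and $x$ has level greater than 1. In that case it is $\{u\}$, $\{u,w\}$ or $\{w\}$ according as the level is 2, 3 or 4.

*Step 2. In each situation, the selected levels on a side form an initial segment.*

Fix a situation $s$. We construct a rational *test structure* in which every possible level occurs on each side. If one side is believed, take the order (2), with malaria and dengue forming the other side. If neither is believed, give each side one state of the highest plausibility and one of lower plausibility. Grade the structure as follows:

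$$
c(X)=\text{the grade that } s \text{ gives to the largest of } \varnothing,E,\bar E,\Omega \text{ contained in } X.
\tag{4}
$$

This is monotone and yields the situation $s$.

Let $x$ and $y$ be states on the same side, with levels $k<l$, so that $x\succ y$. Merge them. The merged state has the plausibility of $x$, and the highest plausibility on each side is unchanged. Hence it has level $k$, and the situation is still $s$. If $y$ was selected, the merged state is selected by invariance. By Step 1, level $k$ is then selected.

It follows that $F_S(E)=h_i(E)\cup h_j(\bar E)$ throughout $s$, for some $i$ and $j$. They are not both $0$, because $F_S(E)\ne\varnothing$.

*Step 3. Index 2 requires (P2), and index 3 requires (P3).*

Suppose that the believed side has index 2 in situation $s$. Take any structure in $\mathcal K$ and pairwise disjoint non-empty $X,Y,Z$. If $Z$ meets $\Omega_0$, then by (V) all three comparisons in (P2) are false, so (P2) holds for this triple.

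Otherwise $D=\bar Z$ is believed. Let $E$ be $D$ or $Z$, as $s$ requires, and grade the structure by (4). For a non-empty $W\subseteq D$, merge $W$ into one state. The new structure is in $\mathcal K$ and has situation $s$, so the merged state is selected if and only if $W\rhd Z$. By invariance,

$$
W\cap F_S(E)\neq\varnothing\quad\text{if and only if}\quad W\rhd Z.
$$

Taking $W=X$, $Y$ and $X\cup Y$ gives (P2).

For index 3, replace $\rhd$ by $\unrhd$. The only difference is the case where $Z$ meets $\Omega_0$. There (V) shows that $W\unrhd Z$ if and only if $W$ meets $\Omega_0$, which again gives (P3). ∎

### A.2 The eight systems

The additional postulates have the following standard counterparts, for non-empty events $X$ and $Y$ (cf. [17]):

- (f7) If $X\subseteq Y$ then $X\cap f(Y)\subseteq f(X)$.
- (f8) If $X\subseteq Y$ and $X\cap f(Y)\ne\varnothing$ then $f(X)\subseteq f(Y)$.
- (f8d) $f(X)\subseteq f(X\cup Y)$ or $f(Y)\subseteq f(X\cup Y)$.
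- (f8c) If $f(Y)\subseteq X\subseteq Y$ then $f(X)\subseteq f(Y)$.

Let $\mathcal K_\Gamma$ be the class of choice structures satisfying the counterparts of the additional postulates in $\Gamma$.

**Lemma.** *The class $\mathcal K_\Gamma$ is admissible, and $I(\mathcal K_\Gamma)=I_\Gamma$.*

*Proof.* Rational structures satisfy all four conditions. Each condition passes to a coarsening by applying it to $\pi^{-1}X$ and $\pi^{-1}Y$. It passes to the tripling by applying it to $\rho X$ and $\rho Y$, since $\rho(\hat f(X))=f(\rho X)$. So $\mathcal K_\Gamma$ is admissible.

Condition (f8) implies (f8d), because $f(X\cup Y)$ meets $X$ or $Y$. Condition (f8d) implies (f8c): if $f(Y)\subseteq X\subsetneq Y$, apply it to $X$ and $Y\setminus X$, noting that $f(Y\setminus X)\not\subseteq f(Y)$.

Now assume (f7), let $X,Y,Z$ be pairwise disjoint and non-empty, and put $W=X\cup Y\cup Z$.

*(f8c) gives (P3).* If $f(W)$ meets $X$, then so does $f(X\cup Z)$ by (f7), and likewise for $Y$. If instead $f(W)\subseteq Z$, then (f8c) gives $f(X\cup Z)\subseteq Z$ and $f(Y\cup Z)\subseteq Z$.

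*(f8d) gives (P2).* If $f(X\cup Z)$ or $f(Y\cup Z)$ misses $Z$, then so does $f(W)$ by (f7). Conversely, by (f8d) one of these two sets is contained in $f(W)$, and it misses $Z$ if $f(W)$ does.

For the negative claims let $\Omega=\{o,x,y,z\}$. Put $f(X)=\{o\}$ if $o\in X$, and $f(X)=X$ otherwise, with the exceptions listed below. Each structure violates the indicated property at the triple $\{x\},\{y\},\{z\}$.

| Exceptions | Satisfies | Violates |
|---|---|---|
| $f(\{x,y,z\})=\{x,y\}$ | (f7), (f8c) | (P2) |
| $f(\{x,y,z\})=\{z\}$ | (f7) | (P3) |
| $f(\{x,z\})=\{x\}$ | (f8) | (P2) |
| $f(\{x,z\})=f(\{y,z\})=\{z\}$ | (f8) | (P3) |

The first row settles AGM7 with AGM8c, and the first two settle AGM7 alone. The last two settle the four systems without AGM7. ∎

### A.3 Proof of Proposition 1

Given a graded structure $S$ and a valuation $V$, let $\|\phi\|$ be the truth set of $\phi$ and let $\mathrm{Th}(X)=\{\psi:X\subseteq\|\psi\|\}$. With the convention $f(\varnothing)=\varnothing$, define $e(S,V)$ by

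$$
T=\mathrm{Th}(\Omega),\quad K=\mathrm{Th}(\Omega_0),\quad B^*(\phi)=\mathrm{Th}(f(\|\phi\|)),\quad g(\phi)=c(\|\phi\|).
$$

This is a $\Gamma$-state when $\langle\Omega,f\rangle\in\mathcal K_\Gamma$. Call $V$ *separating* if every event is a truth set. We use four facts.

**(a)** We have $e(S,V)^\sigma=e(S,V^\sigma)$, where $V^\sigma(p)=\|\sigma p\|$. If $V$ is separating, every valuation on $\Omega$ has the form $V^\sigma$.

**(b)** If $S'$ is the coarsening of $S$ along $\pi$, then $e(S,\pi^{-1}V')=e(S',V')$. This holds because $X\subseteq\pi^{-1}Y$ if and only if $\pi X\subseteq Y$.

**(c)** Let $e$ be any $\Gamma$-state, and let $\sigma$ send $p_1,\dots,p_n$ to arbitrary formulas and all other atoms to $\top$. Then $e^\sigma=e(S,V)$ for some graded structure $S$ over $\mathcal K_\Gamma$ and some separating $V$.

Indeed, the background of $e^\sigma$ contains all but finitely many atoms, so it has finitely many maximal consistent extensions. Take these as the states, and let $V(p)$ be the set of those containing $p$. Every event is a truth set. Formulas with the same truth set are equivalent relative to the background, and every deductively closed extension of the background is $\mathrm{Th}(X)$ for exactly one $X$. Hence the revision function and grading of $e^\sigma$ define $f$ and $c$. AGM1–AGM6 give Definition 4, and each additional postulate gives its counterpart.

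**(d)** In $e(S,V)$, with $S$ over $\mathcal K_\Gamma$, we have $H_k(\delta)=\mathrm{Th}(h_k(\|\delta\|))$ for every $k\in I_\Gamma$ for which these are defined.

This is immediate for $k=0,1,4$. For $k=2,3$ put $D=\|\delta\|$ and $W=D\setminus\|\psi\|$, so that $\|\neg\delta\vee\neg\psi\|=W\cup\bar D$. If $W=\varnothing$, then $\psi$ belongs to both sets. Otherwise $\psi\notin H_2(\delta)$ if and only if $W\rhd\bar D$. By the Lemma (P2) holds, so this is equivalent to $W\cap h_2(D)\neq\varnothing$, that is, to $\psi\notin\mathrm{Th}(h_2(D))$. For $k=3$ use $\unrhd$ and (P3).

Note also that $(e^\sigma,\phi)$ and $(e,\sigma\phi)$ have the same situation, and that every $H_k$ commutes with pull-back by its definition.

**(A) implies (B).** First, $B^\circ_e(\phi)=B^\circ_e(\phi')$ whenever $(\phi\leftrightarrow\phi')\in T$. To see this, fix $\psi$ and consider the substitutions as in (c) that send $(p_1,p_2)$ to $(\phi,\psi)$ and to $(\phi',\psi)$. They give the same pull-back. By structurality, $\psi\in B^\circ_e(\phi)$ if and only if $\psi\in B^\circ_e(\phi')$.

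For each $S$ over $\mathcal K_\Gamma$ choose a separating $V$. By the previous paragraph, the equation

$$
\mathrm{Th}\big(F_S(\|\phi\|)\big)=B^\circ_{e(S,V)}(\phi)
\tag{5}
$$

for contingent $\phi$ defines an event filter. By (a) and structurality, (5) then holds for every valuation on $\Omega$.

Let $S'$ be a coarsening of $S$, and let $V'$ be separating on $S'$. By (b) and (5), the events $F_{S'}(E')$ and $\pi(F_S(\pi^{-1}E'))$ have the same theory under $V'$, so they are equal. Thus $F$ is invariant. Proposition 3, the Lemma and (d) now give (3), with indices as required, for all states of the form $e(S,V)$.

Finally, let $e$ be arbitrary, $\phi$ contingent and $\psi$ any formula. Take $\sigma$ as in (c), sending $(p_1,p_2)$ to $(\phi,\psi)$. Then $\psi\in B^\circ_e(\phi)$ if and only if $p_2\in B^\circ_{e^\sigma}(p_1)$. Equation (3) holds for $e^\sigma$, the situation is the same, and the $H_k$ commute with pull-back. Hence (3) holds for $e$.

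**(B) implies (A).** Structurality follows because the situation and the $H_k$ are preserved by pull-back. It remains to check that $B^\circ_e(\phi)$ contains $T$, is closed under modus ponens and omits $\bot$. A failure would involve finitely many formulas. By (c) it would persist in a pull-back of the form $e(S,V)$. But there, by (d), the set (3) is the theory of a non-empty event. ∎

### A.4 Proof of Proposition 2

By Proposition 1 we need only identify the conservative pairs $(i,j)$. Use the test structures of A.1 with separating valuations. In them, different pairs give different beliefs.

If $\delta\in\{\phi,\neg\phi\}$ has index 4, then always $[B^\circ_e(\phi)\cup\{\delta\}]=[\{\delta\}]$. If it has another index, this equality fails in the test structure, where the state of level 4 on that side is not selected. So (C2) holds exactly when index 4 is never used.

Condition (C1) leaves exactly $(1,0)$ when $\phi$ is believed, which gives $K$. It leaves exactly $(1,0)$ and $(1,1)$ when $\phi$ is open, which give $[K\cup\{\phi\}]$ and $K$.

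When $\phi$ is disbelieved, (C1) imposes nothing and $H_1(\neg\phi)=K$. Responses 1–7 are then the pairs $(1,0)$, $(1,1)$, $(0,1)$, $(1,3)$, $(0,3)$, $(1,2)$ and $(0,2)$, which are all the remaining ones.

The last assertion follows because, when $\neg\phi\notin K$, we have $B^*(\phi)=[K\cup\{\phi\}]$ and $K\cap B^*(\phi)=K$. ∎

### A.5 Proof of Proposition 4

**(B) implies (A).** The sets $h_k$ commute with coarsening because rational structures satisfy (P2) and (P3). The threshold sets commute with it because a merged state has the highest grade among its members.

**(A) implies (B).** Repeat Step 1 of A.1, now grading the tripling by $\hat c(X)=c(\rho X)$, so that it is sphere-based. The states $u,v,w$ have grades $c(\{x\}),c(D),c(\bar D)$, which determine all other grades. Hence selection of $x$ depends only on the situation, its side and its *type*, the pair formed by its level and its grade.

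Let $d=c(D)$ and $d'=c(\bar D)$. If $D$ is believed, the possible types are

$$
(1,d);\quad (2,d),\dots,(2,d');\quad (3,d');\quad (4,d'),\dots,(4,\min G),
$$

where the grades decrease within each group. Otherwise they are $(1,d);\ (4,d),\dots,(4,\min G)$.

Form a sphere-based structure in which $D$ has one state of each type, with strictly decreasing plausibility in the order listed. Let $\bar D$ have one state, of grade $d'$. Tie it with the state of level 3 if $D$ is believed, place it above all others if $\bar D$ is believed, and tie it with the state of level 1 otherwise. This structure has the given situation.

Merging two states of $D$ produces a state of the earlier type. As in Step 2, the selected types therefore form an initial segment. The empty segment gives $h_0(D)$. The segments ending at $(1,d)$, $(2,d')$ and $(3,d')$ give $h_1(D)$, $h_2(D)$ and $h_3(D)$. A segment ending at $(2,t)$ with $t>d'$, or at $(4,t)$, gives $\{x\in D:c(\{x\})\ge t\}$. ∎

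### A.6 Proof of Proposition 5

**(B) implies (A).** Coarsening preserves the situation and commutes with the sets $D$ and $D\cap f(U)$.

**(A) implies (B).** Let $U$ range over unions of cells, and define the *type* of $x$ as $\tau(x)=\{U:x\in f(U)\}$.

*Step 1. Selection of $x$ depends only on the situation, its cell and its type.*

On $\Omega\times\{1,2,3\}$ use the grading $c(m(X))$ of A.1, but the choice function

$$
\tilde f(X)=
\begin{cases}
X\cap\rho^{-1}\Omega_0 & \text{if this set is non-empty,}\\
X\cap\rho^{-1}f(m(X)) & \text{otherwise, if } m(X)\ne\varnothing,\\
X & \text{in the remaining case.}
\end{cases}
$$

This satisfies Definition 4 and coarsens to $S$ along $\rho$. Fix a copy $\hat x$ of $x$, and coarsen to the cells, with $u=\{\hat x\}$ split off from its cell. As before, it suffices to show that the resulting structure is determined by the stated data.

Each of its events pulls back to a set $X$ that differs from some $\rho^{-1}U$ at most at $\hat x$. Then $m(X)=U$, so the grades are determined by the situation. The choice from the whole space consists of the cells meeting $\Omega_0$, together with $u$ if $\Omega\in\tau(x)$. By (V), this determines the choice from every event that meets it. From any other event with $U\neq\varnothing$, the choice consists of the cells meeting $f(U)$, together with $u$ if $\hat x\in X$ and $U\in\tau(x)$. The only non-empty event with $U=\varnothing$ is $\{u\}$.

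*Step 2. The selected types.*

Fix a situation. For a cell $D$ let $\mathcal U_D=\{U:f(U)\cap D\neq\varnothing\}$, which the situation determines. If $D$ meets $\Omega_0$, then by (V) the type of a state in $D$ is $\varnothing$ or $\mathcal U_D$. Otherwise it is some subset of $\mathcal U_D$. Call these the possible types for $D$.

Form a structure with one state $(D,\tau)$ for each cell $D$ and each possible type $\tau$. For a non-empty union of cells put $f(U)=\{(D,\tau):U\in\tau\}$. These values obey (V), because for $U$ meeting $\Omega_0$ we have $U\in\mathcal U_D$ exactly when $D\subseteq U$ and $D$ meets $\Omega_0$. On other events define $f$ by (V) where it applies, and by $f(X)=X$ elsewhere. Give each event the grade of the largest union of cells that it contains. This structure has the given situation, and $(D,\tau)$ has type $\tau$.

Merging $(D,\tau)$ and $(D,\tau')$ produces a state of type $\tau\cup\tau'$. By invariance and Step 1, $\tau\cup\tau'$ is selected in $D$ if and only if $\tau$ or $\tau'$ is. There are three cases.

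1. The type $\varnothing$ is selected. Then all of $D$ is selected.
2. It is not, and $D$ meets $\Omega_0$. Then the selected part of $D$ is $\varnothing$ or $D\cap f(\Omega)$.
3. It is not, and $D$ misses $\Omega_0$. Then $\tau$ is selected exactly when it contains some $U$ for which $\{U\}$ is selected. The selected part of $D$ is the union of the sets $D\cap f(U)$ over these $U$.

Taking the union over all cells gives (B). ∎
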